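# Lower Bounds for Separate Estimation in Merton's Portfolio Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merton's portfolio is proportional to $\eta=\Sigma^{-1}\beta$. Pun and Wong estimate this vector directly by constrained $\ell_1$-minimization. We ask whether a *separate* scheme, which multiplies a matrix computed from centered returns by a vector computed from mean returns, can do as well. Consider $p\ge4$ assets, $n$ Gaussian observations, well-conditioned correlations, and optimal portfolios of at most $s$ stocks, where $3\le s\le n$. Every separate scheme whose matrix has singular values bounded above and away from zero has worst-case utility loss at least of order $\min\{p/n,(\log s/\log n)^2\}$, even when one of $\Sigma$ and $\beta$ is known. The bound is sharp when $s$ is a power of $n$. For $p\ge n$, direct estimation loses $O(s\log p/n)$. Two further results drop the assumption on singular values. If $\beta$ is known, $n$ is large, and $p\ge n^3$, the logarithmic bound holds for all measurable separate schemes. If $\beta$ is unknown, there is a class of factor markets on which direct estimation has the uniform oracle property and no separate scheme with outputs bounded by $\exp(n^{1/8})$ has it.

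**Key words.** Merton's problem, high-dimensional portfolio, plug-in estimation, direct estimation, oracle property, minimax lower bound

**AMS subject classifications.** 91G10, 91G70, 62C20

## 1. Introduction.

An investor who follows Merton's rule needs the precision matrix $\Sigma^{-1}$ and the excess return vector $\beta$. The usual practice is to estimate each and multiply. Gandy and Veraart [12] and Dubois and Veraart [9] showed that the sample mean makes this practice ruinous in large markets. Much effort has gone into better ingredients, such as nonlinear shrinkage [14] and nodewise regression [7].

Pun and Wong [16] took another route, which parallels the work of Cai and Liu [5] on discriminant analysis. Their linear programming optimal (LPO) portfolio estimates the product $\eta=\Sigma^{-1}\beta$ as a single object. It attains the oracle utility asymptotically when $|\eta|_1$ is small enough relative to $n/\log p$ [16, Theorem 4.2]. For sparse $\eta$, estimators of this type are now known to attain the minimax rate [6, 10].

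These results do not show that direct estimation is needed. The negative results known to us concern particular plug-in rules, such as those using the sample mean or the pseudoinverse [4, 8, 9, 12, 16]. Separate estimation succeeds when both factors are sparse [18]. Even when neither factor can be estimated well, the two errors might be arranged to cancel. At the end of their section 3, Pun and Wong leave open whether a shrinkage estimate of the correlation matrix can recover the optimal strategy.

This paper proves lower bounds for whole classes of separate schemes. The loss is the shortfall in out-of-sample utility, truncated at a constant, and we study its worst-case expectation.

Our first contribution, Theorem 3.2, concerns well-conditioned markets whose optimal portfolio holds at most $s$ stocks, $3\le s\le n$. The drift estimate is arbitrary, and the precision estimate has singular values in a fixed interval $[1/\kappa,\kappa]$. The loss is then at least of order
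$$\min\{p/n,\ (\log s/\log n)^2\}.$$
For three stocks and $p\ge n$, this is $1/\log^2n$, against $\log p/n$ for the LPO portfolio. When $s$ is a power of $n$, the best such scheme has the uniform oracle property if and only if $p/n\to0$. For these schemes, the uniform version of the question in [16] therefore has a negative answer.

Our second contribution is to allow ill-conditioned precision estimates. Theorem 3.4 treats unknown drifts in markets with $r\le n$ factors. It rules out the uniform oracle property for schemes whose outputs are bounded by $B\ge p$, provided $n\log^3B\ll r^2\ll p$. Theorem 3.6 treats known drifts and $p\ge n^3$. It gives the logarithmic bound for large $n$ with no assumption beyond measurability.

We know of no earlier lower bound of this kind for products of estimators. The closest in spirit is that of Zhang, Wainwright, and Jordan [21] for a different class, regression estimators with coordinate-separable penalties.

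The main idea is that an accurate separate scheme forces its drift estimate to be almost additive. An almost additive map cannot retain sparse vectors and discard flat ones, because logarithmically many additions turn the former into the latter. This mechanism comes from the quasi-linear maps of Kalton and Peck [13]. Other borrowed ideas are credited where they are used.

Section 2 defines the model and the schemes. Section 3 proves the lower bounds, section 4 compares them with attainable rates, and section 5 concludes.

## 2. The Merton portfolio problem.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_0$ for the number of nonzero entries, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The coordinate vectors are $e_i$. Positive constants $c,C$ may change from line to line.

### 2.1. Financial market.

There are $p$ risky assets following geometric Brownian motions with positive definite covariance matrix $\Sigma$ and excess returns $\beta=\Sigma\eta$. We identify a market with the pair $(\Sigma,\eta)$ and put $\Theta_p=\eta'\Sigma\eta$.

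The investor observes $n$ log returns at a fixed spacing $\Delta t\le1$. Let $\tau=n\Delta t$, let $\bar r$ be the mean log return, and let $r_f$ be the interest rate. Then
$$y:=\bar r/\Delta t-r_f\mathbf 1\sim N\big(\beta-\tfrac12\operatorname{diag}\Sigma,\ \Sigma/\tau\big).$$
The centered returns are independent of $y$. They are equivalent to a sample $x$ of $n-1$ independent $N(0,\Sigma)$ vectors. The sample estimates are $\hat\Sigma_n=n^{-1}\sum_ix_ix_i'$ and $\hat\beta_n=y+\frac12\operatorname{diag}\hat\Sigma_n$.

### 2.2. Utility loss.

Suppose that $\hat\eta$ replaces $\eta$ in Merton's rule over a unit horizon. Put
$$\ell=(\hat\eta-\eta)'\Sigma(\hat\eta-\eta).$$
By [16, (3.3)–(3.5)], the out-of-sample logarithmic utility falls short of the oracle value by $\ell/2$. The ratio of out-of-sample to oracle value is $e^{(\gamma-1)\ell/(2\gamma)}$ for power utility with risk aversion $\gamma$, and $e^{\ell/2}$ for exponential utility. For a class $\mathcal C$ of markets, define
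$$\mathcal R(\hat\eta;\mathcal C)=\sup_{\mathcal C}\mathbb E\min(\ell,1).$$
The *uniform oracle property* means $\mathcal R\to0$, that is, $\ell\to0$ in probability uniformly over the class. Because of the truncation, a lower bound on $\mathcal R$ cannot be caused by a rare but enormous loss.

We use two classes:
$$\mathcal M_s=\big\{\operatorname{diag}\Sigma=\mathbf 1,\ \ \tfrac12I\preceq\Sigma\preceq\tfrac32I,\ \ |\eta|_0\le s,\ \ 1\le|\eta|^2\le2\big\},$$
$$\mathcal F_r=\big\{\max_i\Sigma_{ii}\le2,\ \ 1\le\Theta_p\le2,\ \ |\eta|_1\le2\sqrt r\big\}.$$
When $\log p\le n$, they satisfy conditions (C2) and (C1) of [16], respectively.

### 2.3. Separate schemes.

A *separate scheme* is an estimator
$$\hat\eta=Ab+a_0,\qquad A\in\mathbb R^{p\times p},\quad b,a_0\in\mathbb R^p,$$
in one of two settings.

- **Known $\Sigma$.** The pair $(A,a_0)$ is a measurable function of $(\Sigma,x)$, and $b$ is a measurable function of $y$.
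- **Known $\beta$.** The pair $(A,a_0)$ is a measurable function of $x$, and $b$ is a measurable function of $\beta$.

The first setting includes the case in which both parameters are unknown. We do not require $A$ to approximate $\Sigma^{-1}$ or $b$ to approximate $\beta$. The term $a_0$ accommodates the Itô correction in $\hat\beta_n$ and shrinkage toward a target portfolio. Tuning that uses $x$ and $y$ jointly is outside the definition.

## 3. Degeneracy of separate estimation.

We begin with a reduction on $\mathcal M_s$. Adding $\frac12\mathbf 1$ to $y$, we may assume $y\sim N(\beta,\Sigma/\tau)$. Changing $\eta$ to $-\eta$ reflects the law of the input of $b$ and preserves the law of $(A,a_0)$. Take half the difference of the outputs at opposite inputs. This removes $a_0$ and replaces $b$ by its odd part, and the new error is at most the larger of the two original errors. Hence we may assume that $b$ is odd and that
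$$\mathbb E\min(|Ab-\eta|^2,1)\le\varepsilon:=4\mathcal R(\hat\eta;\mathcal M_s)\quad\text{throughout }\mathcal M_s.\tag{3.1}$$

For an asset $d$ and a unit vector $w$ with $w_d=0$, write
$$\Sigma(d,w)=I+\tfrac12(e_dw'+we_d').$$
In this market, asset $d$ is correlated with the basket $w$.

### 3.1. Well-conditioned precision estimates.

The noise in $y$ carries information about $\Sigma$. We limit that information with a second-moment calculation familiar from the broken sample problem [2].

**Lemma 3.1.** *Let $U,V\in\mathbb R^g$ be standard normal vectors. Under $Q_0$ they are independent. Under $Q_\pi$, for a permutation $\pi$, the pairs $(U_i,V_{\pi(i)})$ are independent and jointly normal with correlation $1/2$. Let $\Lambda$ be the average of $dQ_\pi/dQ_0$ over $\pi$. Then $\mathbb E_0\Lambda^2\le3/2$.*

*Proof.* By Mehler's formula, the likelihood ratio of one pair is a kernel with eigenvalues $2^{-j}$, $j\ge0$. Thus $\mathbb E_0\Lambda^2$ is the average over permutations of $\prod_\sigma\sum_{j\ge0}4^{-j|\sigma|}$, where $\sigma$ runs through the cycles. By the cycle index formula, this is the complete symmetric function of degree $g$ in $1,4^{-1},4^{-2},\ldots$. It is at most $\prod_{j\ge1}(1-4^{-j})^{-1}<3/2$. ∎

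**Theorem 3.2.** *Let $p\ge4$ and $3\le s\le n$. In either setting, suppose that the singular values of $A$ always lie in $[1/\kappa,\kappa]$. Then, for an absolute constant $c>0$,*
$$\mathcal R(\hat\eta;\mathcal M_s)\ge\frac c{\kappa^4}\min\Big\{\frac pn,\Big(\frac{\log s}{\log n}\Big)^2\Big\}.$$

*Proof.* **Step 1: markets with the same drift.** Let $\tilde b$ be the projection of $b$ onto the ball of radius $2\kappa$. This ball contains $A^{-1}\eta$, so (3.1) gives $\mathbb E|\tilde b-A^{-1}\eta|^2\le\delta^2$, where $\delta=4\kappa\sqrt\varepsilon$. The matrix $T_\Sigma=\mathbb EA^{-1}$ does not depend on $\eta$. Since $A$ and $\tilde b$ are independent,
$$\mathbb E|\tilde b-T_\Sigma\eta|^2+\mathbb E|A^{-1}\eta-T_\Sigma\eta|^2\le\delta^2.\tag{3.2}$$

Suppose that $(\Sigma_0,\eta_0)$ and finitely many markets $(\Sigma_\pi,\eta_\pi)$ in $\mathcal M_s$ have the same $\beta$. Put $Q_0=N(0,\Sigma_0)$ and $Q_\pi=N(0,\Sigma_\pi)$. Suppose that a set $G$ satisfies $Q_\pi(G)\ge1/2$ for every $\pi$, and that the average of the $Q_\pi$ is at most $C_0Q_0$ on $G$. Then
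$$\operatorname{avg}_\pi|T_{\Sigma_\pi}\eta_\pi-T_{\Sigma_0}\eta_0|^2\le4(1+C_0)\delta^2.\tag{3.3}$$
Indeed, $\tilde b$ is the same function of $\xi=\sqrt\tau(y-\beta)$ in all these markets, and is constant if $\beta$ is known. Bound the square in (3.3) by $2|\tilde b-T_{\Sigma_\pi}\eta_\pi|^2+2|\tilde b-T_{\Sigma_0}\eta_0|^2$. Integrate over $G$ against $Q_\pi$, average over $\pi$, and apply (3.2).

**Step 2: approximate additivity.** Define
$$\phi(d,w)=(T_{\Sigma(d,w)}-T_I)e_d.$$
Let $g\le s-1$. Take distinct assets $d,d_1,\ldots,d_g$ and unit vectors $w_1,\ldots,w_g$ with disjoint supports that avoid these assets. For a uniform permutation $\pi$ and independent uniform signs $\theta_j$, set
$$\Sigma_\pi=I+\tfrac12\sum_i\big(e_{d_i}w_{\pi(i)}'+w_{\pi(i)}e_{d_i}'\big),\qquad w=\frac1{\sqrt g}\sum_j\theta_jw_j,\qquad v=\frac1{\sqrt g}\sum_i\theta_{\pi(i)}e_{d_i}.$$
Write $\approx$ when the difference has root mean square at most $C\delta$. We claim that

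- (a) $T_{\Sigma_\pi}e_{d_i}\approx T_{\Sigma(d_i,w_{\pi(i)})}e_{d_i}$ for each $i$;
- (b) $T_{\Sigma_\pi}e_d\approx T_Ie_d$;
- (c) $T_{\Sigma(d,w)}v\approx T_Iv$;
- (d) $T_{\Sigma_\pi}(v+e_d)\approx T_{\Sigma(d,w)}(v+e_d)$.

In each line, the two markets belong to $\mathcal M_s$ and have the same drift. We apply (3.3), taking the market on the right as $(\Sigma_0,\eta_0)$.

In (a), condition on $\pi(i)$. In (c), condition on $(\pi,\theta)$. The averaged likelihood ratio $\Lambda$ in (a)–(c) is then that of Lemma 3.1, with $g-1$ pairs, $g$ pairs, and one pair, respectively. The set $G=\{\Lambda\le3\}$ has average $Q_\pi$-probability at least $1/2$. By symmetry, it has the same probability under each $Q_\pi$.

In (d), condition on $(\theta,v)$. Then $\pi$ consists of two independent uniform matchings, one for each sign. The averaged likelihood ratio $\Lambda$ with respect to $N(0,I)$ therefore has second moment at most $9/4$. Take
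$$G=\{\Lambda\le9,\ |\xi_d|\le2,\ |w'\xi|\le2\}.$$
Both $\xi_d$ and $w'\xi$ are standard normal under $Q_\pi$, so $Q_\pi(G)\ge1/2$. On $G$, the density of $N(0,\Sigma(d,w))$ with respect to $N(0,I)$ is bounded below by an absolute constant. This proves the claim.

Lines (b)–(d) give $\phi(d,w)\approx(T_{\Sigma_\pi}-T_I)v$. The errors in (a) do not depend on $\theta$, so they become orthogonal after multiplication by the signs. Therefore
$$\phi(d,w)\approx\frac1{\sqrt g}\sum_i\theta_{\pi(i)}\,\phi(d_i,w_{\pi(i)}).\tag{3.4}$$

**Step 3: from sparse to flat baskets.** For $2k<p$, choose distinct indices $d,i_1,j_1,\ldots,i_k,j_k$ uniformly at random, and independent uniform angles $u_1,\ldots,u_k$. Put
$$w=k^{-1/2}\sum_{t\le k}(e_{i_t}\cos u_t+e_{j_t}\sin u_t),\qquad N_k^2=\mathbb E|\phi(d,w)|^2.$$
A basket of size $gk$ is a normalized signed sum of $g$ baskets of size $k$. For these random baskets, the right side of (3.4) has mean square $N_k^2$. Hence $|N_{gk}-N_k|\le C\delta$ whenever $4gk\le p$ and $g\le s-1$.

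Let $K$ be the largest power of two not exceeding $\min(n,p/4)$. It is a product of $L\le1+2\log n/\log s$ powers of two, each at most $s-1$. Thus
$$N_K\ge N_1-CL\delta.\tag{3.5}$$

For $k=1$, the markets $(\Sigma(d,w),e_d)$ and $(I,e_d+w/2)$ belong to $\mathcal M_3$ and have the same drift. As in (c), we obtain $\phi(d,w)\approx T_Iw/2$. Since $|A^{-1}w|\ge1/\kappa$, (3.2) gives $|T_Iw|\ge1/\kappa-\delta$. Therefore
$$N_1\ge1/(2\kappa)-C\delta.\tag{3.6}$$

**Step 4: flat baskets have little effect.** Take $k=K$. The right side of (3.4) is odd in $\theta$, so $\phi(d,w)+\phi(d,-w)\approx0$. If $K=1$, this follows instead from $\phi(d,w)\approx T_Iw/2$. The conditional mean of $\phi$ given the indices consequently has root mean square at most $C\delta$.

Fix the indices and consider the market $(\Sigma(d,w(u)),e_d)$. Put $F(u)=\mathbb E\tilde b$ if $\Sigma$ is known, and $F(u)=\mathbb EA^{-1}e_d$ if $\beta$ is known. By (3.2), $F$ is within $\delta$ of $\phi+T_Ie_d$. It is the mean of a bounded statistic of $y$ or of $x$, respectively, with total variance at most $\delta^2$.

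Along a unit direction in $u$, we have $|\dot\beta|^2=1/(4K)$ and $\|\dot\Sigma\|_F^2=1/(2K)$. The Fisher information of $y$ in this direction is
$$\tau\dot\beta'\Sigma^{-1}\dot\beta+\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\dot\Sigma)^2\big]\le(\tau/2+1)/K\le n/K.$$
That of $x$ is at most $(n-1)/K$. The information inequality, applied to each coordinate of $F$, gives $\sum_t|\partial F/\partial u_t|^2\le n\delta^2/K$. By Poincaré's inequality on the torus, the total variance of $F(u)$ obeys the same bound. Hence $N_K\le C\delta+\delta\sqrt{n/K}$.

Together with (3.5) and (3.6), this yields
$$\frac1{2\kappa}\le C\kappa\sqrt\varepsilon\,\big(1+L+\sqrt{n/K}\big).$$
Since $n/K\le2+8n/p$, the theorem follows. ∎

The true precision matrices in $\mathcal M_s$ satisfy the hypothesis with $\kappa=2$. The theorem therefore covers every precision estimator that takes values in the parameter space. An ill-conditioned matrix could, however, cancel or amplify selected components of $b$. The next two subsections allow this possibility.

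### 3.2. Known $\Sigma$, unknown $\beta$.

We need a matrix form of the level-one inequality. See [19] for a scalar version.

**Lemma 3.3.** *Let $z\sim N(0,I_m)$ be independent of a random element $\omega$. Let $S=J'z$, where the matrix $J=J(\omega)$ satisfies $\|J\|^2\le\Lambda$. If $f=f(\omega,z)\in\mathbb R^q$ satisfies $|f|^2\le N$ and $\mathbb Eff'\preceq I$, then*
$$\sum_i\|\mathbb E[ff'S_i]\|_F^2\le4\Lambda q\,(1+\log(1+N)).$$

*Proof.* Put $Y_i=\mathbb E[ff'S_i]$ and $\Gamma=\sum_iY_i^2$. Realize $z$ as the endpoint $W_1$ of a Brownian motion. Write
$$M_t=I+\mathbb E[ff'\mid\omega,W_t],\qquad dM_t=\sum_aD_a\,dW_{a,t}.$$
Let $F(M)=\operatorname{tr}(M\log M)$. In an eigenbasis of $M$, for symmetric $D$ and $U$,
$$F''(M)[D,D]=\sum_{u,v}D_{uv}^2\frac{\log\lambda_u-\log\lambda_v}{\lambda_u-\lambda_v}\ge\sum_{u,v}\frac{2D_{uv}^2}{\lambda_u+\lambda_v}\ge2\operatorname{tr}(DU)-\operatorname{tr}(MU^2).$$
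Take $U_a=(2\Lambda)^{-1}\sum_iJ_{ai}Y_i$. Then $\sum_aU_a^2\preceq\Gamma/(4\Lambda)$. Also $\mathbb E[\int_0^1D_a\,dt\mid\omega]=\mathbb E[ff'z_a\mid\omega]$. Since $F(M_0)\ge0$ and $\mathbb EM_t\preceq2I$, Itô's formula gives
$$2\,\mathbb EF(M_1)\ge\frac{\operatorname{tr}\Gamma}\Lambda-\frac{\operatorname{tr}\Gamma}{2\Lambda}.$$
Finally, $F(M_1)=(1+|f|^2)\log(1+|f|^2)\le|f|^2(1+\log(1+N))$ and $\mathbb E|f|^2\le q$. ∎

**Theorem 3.4.** *Let $p,r,B$ depend on $n$, with $r\le n$, $B\ge p$, and*
$$n\log^3B/r^2\to0,\qquad r^2/p\to0.$$
*In the known-$\Sigma$ setting, every sequence of separate schemes with $\|A\|,|b|,|a_0|\le B$ satisfies*
$$\liminf_{n\to\infty}\mathcal R(\hat\eta;\mathcal F_r)>0.$$

The construction hides mispricing among factor loadings, in the manner of the gap-$\ell_\infty$ problem of communication complexity [3]. We handle the unknown scale of $b$ with a scatter iteration of Maronna's type [15].

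*Proof.* Suppose that $\mathcal R\to0$ along a subsequence. Fix $\alpha=1/200$.

**Step 1: the markets.** There are $r$ factor funds and $m=p-r$ stocks. Put $h=1/(2\sqrt r)$ and draw the following independently:

- a matrix $V\in\mathbb R^{m\times r}$ with rows $v_j'$ and independent entries uniform on $[-2h,2h]$;
- a priced factor $k$, uniform on $\{1,\ldots,r\}$;
- a mispricing vector $\zeta\in\{0,h\}^m$ with independent entries and $\mathbb P(\zeta_j=h)=r/m$.

Set
$$\Sigma=\begin{pmatrix}I&V'\\V&I+VV'\end{pmatrix},\qquad\eta=\begin{pmatrix}e_k-V'\zeta\\\zeta\end{pmatrix},\qquad\beta=\begin{pmatrix}e_k\\Ve_k+\zeta\end{pmatrix}.$$
Then $\Theta_p=1+|\zeta|^2$. By Chebyshev's inequality, $|\zeta|_0\le2r$ and $|V'\zeta|\le1/2$ with probability tending to one. For large $n$, the market belongs to $\mathcal F_r$ on this event.

With independent standard normal $\xi\in\mathbb R^r$ and $z\in\mathbb R^m$, the fund part of $y$ is $e_k-\frac12\mathbf 1+\xi/\sqrt\tau$. The stock part is
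$$y_j=v_j'(e_k+\xi/\sqrt\tau)+\zeta_j-\tfrac12(1+|v_j|^2)+z_j/\sqrt\tau.\tag{3.7}$$

Append a coordinate equal to one to $b$, and let $A$ now denote the stock rows of $(A,a_0)$. Thus $b\in\mathbb R^q$ with $q=p+1$. Given $V$, the matrix $A$ is independent of $(k,\zeta,\xi,z)$. The form of $\Sigma$ gives $\ell\ge|Ab-\zeta|^2$. Hence both
$$\mathcal G=\{|Ab-\zeta|^2\le\alpha\}\quad\text{and}\quad\mathcal O=\{|\xi|^2\le2r\}$$
have probability tending to one.

**Step 2: a scale for $b$ that varies slowly with $V$.** Put $N=q/\alpha$. For $H\succ0$, define
$$w_H=\frac1{1+b'H^{-1}b/N},\qquad\Phi_V(H)=B^{-4}I+\mathbb E_V[1_{\mathcal O}\,w_H\,bb'].$$
Let $H_0=2B^2I$ and $H_{t+1}=\frac12(H_t+\Phi_V(H_t))$. The map $\Phi_V$ preserves the matrix order, and $\Phi_V(H_0)\preceq H_0$. It follows that $H_t$ decreases and
$$B^{-4}I\preceq\Phi_V(H_t)\preceq H_t.\tag{3.8}$$
We use the steps $t\le t_*:=\lceil2\alpha^{-1}\log(2B^6)\rceil$.

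By (3.7), the conditional score for $V_{ji}$, given $(k,\zeta,\xi)$, is
$$S_{ji}=z_j\big(\sqrt\tau(1_{i=k}-V_{ji})+\xi_i\big).$$
On $\mathcal O$, this has the form $J'z$ with $\|J\|^2\le16n$. Put
$$Y_{ji,t}=H_t^{-1/2}\,\mathbb E_V[1_{\mathcal O}w_{H_t}bb'S_{ji}]\,H_t^{-1/2},\qquad X_{ji}(V)=\sum_{t<t_*}\|Y_{ji,t}\|_F.$$
Apply Lemma 3.3 to $f=1_{\mathcal O}w_{H_t}^{1/2}H_t^{-1/2}b$, taking $J=0$ outside $\mathcal O$. By (3.8) and the Cauchy–Schwarz inequality,
$$\sum_{j,i}X_{ji}(V)^2\le Ct_*^2\,nq\log p.\tag{3.9}$$

Let a dot denote differentiation in $V_{ji}$. If $\pm\dot H_t\preceq\mu H_t$, then $|\dot w_{H_t}|\le\mu w_{H_t}$ for fixed $b$. Since $H_{t+1}\succeq H_t/2$, it follows that $\pm\dot H_{t+1}\preceq(\mu+\|Y_{ji,t}\|)H_{t+1}$. By induction, $\pm\dot H_t\preceq X_{ji}H_t$ for all $t\le t_*$.

Choose $j$ uniformly and independently, and put $V^+=V+he_je_k'$. The event $V_{jk}\le h$ has probability $3/4$, and on it the segment from $V$ to $V^+$ stays in the cube. Because $V$ is uniform, (3.9) gives
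$$\mathbb E\Big[1_{V_{jk}\le h}\int_0^hX_{jk}(V+ue_je_k')\,du\Big]\le h\,\mathbb EX_{jk}(V)\le\frac{C\sqrt{n\log^3B}}r\to0.$$
Thus, with probability $3/4-o(1)$ over $(V,j,k)$,
$$V_{jk}\le h\quad\text{and}\quad\tfrac12H_t(V)\preceq H_t(V^+)\preceq2H_t(V)\ \text{ for all }t\le t_*.\tag{3.10}$$

**Step 3: removing a part of $A$ of small rank.** Step $t$ of the iteration lowers $\log\det H_t$ by at least $\frac12\operatorname{tr}(I-H_t^{-1}\Phi_V(H_t))$. The total decrease is at most $q\log(2B^6)$. Hence there is $t=t(V)<t_*$ for which $H=H_t(V)$ satisfies $\operatorname{tr}(I-H^{-1}\Phi_V(H))\le\alpha q$. Define
$$D=H-B^{-4}I-\mathbb E[1_{\mathcal O\cap\mathcal G}\,w_Hbb'\mid V,A].$$
Then $0\preceq D\preceq H$, and
$$\mathbb E\operatorname{tr}(H^{-1}D)\le\alpha q+N\,\mathbb P(\mathcal G^c)=(\alpha+o(1))q.$$
Since $\mathbb E|\zeta|^2=1/4$, we also have
$$\operatorname{tr}\big(A(H-D)A'\big)\le B^{-4}\|A\|_F^2+2\alpha+2\,\mathbb E|\zeta|^2\le2.$$

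Let $P$ project onto the eigenspaces of $H^{-1/2}DH^{-1/2}$ with eigenvalues above $1/2$. Let $\Pi$ project onto the range of $AH^{1/2}P$, and put $\bar A=(I-\Pi)A$. Then $\bar AH^{1/2}P=0$ and $I-H^{-1/2}DH^{-1/2}\succeq(I-P)/2$. The last two displays give
$$\operatorname{tr}(\bar AH\bar A')\le4,\qquad\mathbb E\operatorname{rank}\Pi\le(2\alpha+o(1))q.\tag{3.11}$$
As $\zeta$ is independent of $\Pi$, for large $n$ we have $\mathbb E|\Pi\zeta|^2\le(r+\mathbb E\operatorname{rank}\Pi)/(4m)\le\alpha$. Consequently,
$$\mathbb E[1_{\mathcal G}|\bar Ab-\zeta|^2]\le4\alpha.\tag{3.12}$$

**Step 4: mispricing resembles a change of loading.** For fixed $(V,A)$, consider the following event for $(\xi,y)$:
$$G_j=\mathcal O\cap\{(\bar Ab)_j\ge h/2\}\cap\{b'H^{-1}b\le N/2\}.$$
By (3.12), the expected number of mispriced stocks for which $\mathcal G$ holds and $(\bar Ab)_j<h/2$ is at most $64\alpha r$. By (3.8), $\mathbb E_V[1_{\mathcal O}w_Hb'H^{-1}b]\le q$. Thus $\mathcal O\cap\{b'H^{-1}b>N/2\}$ has probability at most $3\alpha$. Moreover, $\mathbb E\big||\zeta|_0-r\big|\le\sqrt r$. The expected number of mispriced stocks for which $G_j$ holds is therefore at least $(1-67\alpha-o(1))r$. Averaging over $(V,A,j,k)$, we obtain for large $n$
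$$\mathbb E\,\mathbb P_V(G_j\mid k,\zeta_j=h)\ge1/2.\tag{3.13}$$

Now compare $(V,\zeta_j=h)$ with $(V^+,\zeta_j=0)$, keeping $k$, $\xi$, and the other entries of $\zeta$ fixed. In (3.7), only the mean of $y_j$ changes. It changes by at most $h|\xi_k|+\sqrt\tau/r$ standard deviations. Given $k$, the two laws of $(\xi,y)$ are thus uniformly $o(1)$ apart in total variation.

Suppose that (3.10) holds. Put $H^+=H_{t(V)}(V^+)$, and let $\bar a_j'$ be row $j$ of $\bar A$. On $G_j$ we have $w_{H^+}\ge1/2$. Hence
$$\mathbb P_{V^+}(G_j)\le\frac8{h^2}\,\bar a_j'\Phi_{V^+}(H^+)\bar a_j\le64r\,\bar a_j'H\bar a_j.$$
A given value of $k$ together with $\zeta_j=0$ has probability at least $1/(2r)$. Therefore
$$\mathbb P_V(G_j\mid k,\zeta_j=h)\le o(1)+128r^2\,\bar a_j'H\bar a_j.$$
By (3.11), the last term has average at most $512r^2/m\to0$ over $j$. Since (3.10) fails with probability $1/4+o(1)$, the left side of (3.13) is at most $1/4+o(1)$. This is a contradiction. ∎

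For example, the theorem applies to $p=n^2$, $r=\lfloor n^{3/4}\rfloor$, and $B=\exp(n^{1/8})$. In these markets, a stock can have a high mean return because it is mispriced or because it loads on the priced factor. Telling the two apart requires using the means and covariances together.

### 3.3. Known $\beta$, unknown $\Sigma$.

Here we impose no bounds on the scheme. We use only that $b$ has $p$ coordinates, through the following lemma.

**Lemma 3.5.** *Let $A,P$ be $p\times p$ matrices. Let $\tilde P,N$ be $p\times m$ matrices with $\|N\|\le2$, where $m=0$ is allowed. Let $\chi$ be the sum of $\min(|v|^2,1)$ over the columns $v$ of $AP-I$ and $A\tilde P-N$. There are a subspace $\mathcal V$ of codimension at most $4\chi$ and a matrix $E$ with $\|E\|_F^2\le20\chi$ such that every $a\in\mathcal V$ satisfies*
$$a=A'u\ \text{ for some }u\text{ with }|u|\le2|P'a|,\qquad\tilde P'a=(N+E)'P'a.$$

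*Proof.* Write $AP=I+E_1+R_1$ and $A\tilde P=N+E_2+R_2$, placing the error columns longer than one in $R_1,R_2$. Move the singular components of $E_1$ exceeding $1/2$ into $R_1$. Then $\|E_1\|\le1/2$, $\|E_1\|_F^2+\|E_2\|_F^2\le\chi$, and $\operatorname{rank}R_1+\operatorname{rank}R_2\le4\chi$.

Let $\mathcal V$ consist of the vectors $a=A'u$ with $R_1'u=0$ and $R_2'u=0$. For these, $P'a=(I+E_1)'u$. Thus $u\mapsto a$ is injective and $|u|\le2|P'a|$. Take $E=(I+E_1)^{-1}(E_2-E_1N)$. ∎

**Theorem 3.6.** *There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $3\le s\le n$, and $p\ge n^3$, then every separate scheme in the known-$\beta$ setting satisfies*
$$\mathcal R(\hat\eta;\mathcal M_s)\ge c\,(\log s/\log n)^2.$$

The first step of the proof spreads a family of vectors by a change of metric, as in Forster's rank bound [11]. The second follows the layers of the fast Hadamard transform, a device familiar from circuit lower bounds [1].

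*Proof.* Assume (3.1) and put $\varepsilon_1=\varepsilon+n^{-1/4}$. Let $K$ be the power of two in $(n^3/6,n^3/3]$. Let $m\ge p/6$ be the largest multiple of $K$ not exceeding $p/3$. Form three groups of $m$ assets, and divide each group into numbered cells of size $K$. For $a\in\mathbb R^p$, write $z=z(a)=(a'b(e_i))_{i\le p}$.

**Step 1: flat baskets.** Draw $\vartheta=(d,w)$ as follows. The asset $d$ is uniform in the three groups. Choose one of the other two groups at random, and take its cell with the same number as the cell of $d$. Let $w$ have independent uniform entries $\pm K^{-1/2}$ on this cell and vanish elsewhere. Put $v_\vartheta=b(e_d+w/2)-b(e_d)$.

We claim that there are vectors $\rho^*_\vartheta$ and a subspace $\mathcal V_1$ of codimension at most $C\varepsilon_1p$, on which $z$ is injective, such that
$$a'v_\vartheta=z(a)'\rho_\vartheta^*\quad(a\in\mathcal V_1),\qquad\mathbb E\min(|\rho_\vartheta^*|^2,1)\le C\varepsilon_1.\tag{3.14}$$

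Let $\mathbb E_0$ refer to $\Sigma=I$. Let $L_\vartheta(x)$ be the likelihood ratio of $\Sigma(d,w)$ to $I$, and put $D_\vartheta=\Sigma(d,w)-I$. For an independent copy $\tilde\vartheta$, Gaussian integration gives
$$\Gamma:=\mathbb E_0L_\vartheta L_{\tilde\vartheta}=\det(I-D_\vartheta D_{\tilde\vartheta})^{-(n-1)/2}.$$
If $U=(e_d,w)$ and $\tilde U=(e_{\tilde d},\tilde w)$, the determinant equals $1-\sigma+\det(U'\tilde U)^2/16$, where
$$\sigma=\tfrac12\big(1_{d=\tilde d}\,w'\tilde w+w_{\tilde d}\tilde w_d\big),\qquad|\sigma|\le\tfrac12.$$
Thus $\Gamma\le e^{n|\sigma|}$. If $d\ne\tilde d$, then $\Gamma\le e^{n/(2K)}\le2$. If $d=\tilde d$, then $2\sigma=w'\tilde w$ is sub-Gaussian with variance proxy $1/K$. For large $n$ and each value $d_0$, it follows that
$$\mathbb E[\Gamma\mid d=\tilde d=d_0]\le1+Cn^{-1/2},\qquad\mathbb E[\Gamma1_{\Gamma>2}]\le\frac{Ce^{-cn}}m\le\frac1{np}.\tag{3.15}$$

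Now draw $x$ with covariance $\Sigma(d,w)$. By the first bound in (3.15), its law given $d$ is within $Cn^{-1/4}$ in total variation of its law under $I$. Apply (3.1) to $(\Sigma(d,w),e_d)$ and to $(I,e_d)$. Under the joint law of $(\vartheta,x)$, we get
$$\mathbb E\min(|A(x)v_\vartheta|^2,1)\le C\varepsilon_1.\tag{3.16}$$

Apply Lemma 3.5 to $A(x)$ and $P=(b(e_1),\ldots,b(e_p))$, with no additional columns. It gives subspaces $\mathcal V(x)$ whose codimension has $\mathbb E_0$-mean at most $4\varepsilon p$. Fix one of them, $\mathcal V_0$, of codimension at most $4\varepsilon p$. Since $z$ is injective on $\mathcal V_0$, there are vectors $\rho_\vartheta$ with $a'v_\vartheta=z(a)'\rho_\vartheta$ on $\mathcal V_0$.

Let $\mathcal U(x)$ be the orthogonal complement of $z(\mathcal V_0\cap\mathcal V(x))$. The representation $a=A'u$ in the lemma shows that
$$\operatorname{dist}(\rho_\vartheta,\mathcal U(x))\le2|A(x)v_\vartheta|,\qquad\mathbb E_0\dim\mathcal U(x)\le8\varepsilon p.\tag{3.17}$$

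Let $G\succ0$ maximize $\log\det G-\operatorname{tr}G-p\,\mathbb E\log(1+\rho_\vartheta'G\rho_\vartheta)$. A maximum exists because $\vartheta$ takes finitely many values and the objective tends to $-\infty$ at the boundary and at infinity. Put
$$\hat\rho_\vartheta=G^{1/2}\rho_\vartheta\big/(1+\rho_\vartheta'G\rho_\vartheta)^{1/2},\qquad\bar M=\mathbb E\hat\rho_\vartheta\hat\rho_\vartheta',\qquad\mu=\operatorname{tr}\bar M.$$
The first-order condition is $I-G=p\bar M$. Hence $G\preceq I$ and $\|\bar M\|_F^2\le\mu/p$. For $M(x)=\mathbb E_\vartheta[L_\vartheta(x)\hat\rho_\vartheta\hat\rho_\vartheta']$, where the average is over $\vartheta$ alone, (3.15) gives
$$\mathbb E_0\|M(x)\|_F^2=\mathbb E\big[\Gamma(\hat\rho_\vartheta'\hat\rho_{\tilde\vartheta})^2\big]\le(2\mu+1/n)/p.$$

Split $\hat\rho_\vartheta$ by the orthogonal projection $\Pi(x)$ onto $G^{1/2}\mathcal U(x)$. From (3.16), (3.17), and the Cauchy–Schwarz inequality,
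$$\mu\le C\varepsilon_1+\mathbb E_0\operatorname{tr}(\Pi(x)M(x))\le C\varepsilon_1+\sqrt{8\varepsilon(2\mu+1/n)}.$$
Thus $\mu\le C\varepsilon_1$.

At most $2p\mu$ eigenvalues of $G$ are below $1/2$. Let $Q$ project onto the remaining eigenspaces. Then $\min(|Q\rho_\vartheta|^2,1)\le3|\hat\rho_\vartheta|^2$. Claim (3.14) follows with $\rho^*_\vartheta=Q\rho_\vartheta$ and $\mathcal V_1=\{a\in\mathcal V_0:Qz(a)=z(a)\}$.

**Step 2: a chain of markets.** The normalized Hadamard matrix of order $K$ is a tensor power of the one of order two. Group its tensor factors, and let each group act on every cell. This gives commuting symmetric orthogonal $m\times m$ matrices $X_1,\ldots,X_L$, with $L\le C\log n/\log s$, each having at most $s-1$ nonzero entries per column. Put $W_0=I$ and $W_l=X_1\cdots X_l$. Then $W_L$ has entries $\pm K^{-1/2}$ within each cell.

Let the columns of $J_1,J_2,J_3\in\mathbb R^{p\times m}$ be the coordinate vectors of the three groups, each multiplied by a sign to be chosen. For $i\ne j$, put
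$$\Sigma^l_{ij}=I+\tfrac12(J_iW_lJ_j'+J_jW_lJ_i').$$
These matrices satisfy the conditions of $\mathcal M_s$. Define the following linear functions of $a$:
$$z_i=J_i'z,\qquad f^l_{ij}=\Big(a'\big[b(J_ie_t+\tfrac12J_jW_le_t)-b(J_ie_t)\big]\Big)_{t\le m}.$$
Let $u_l$ be the vector formed by $z_1,z_2,z_3$ and the six $f^l_{ij}$.

We restrict $a$ to $\mathcal V_1$ and require $z$ to vanish outside the three groups. In the relations below, $[u_l]$ denotes $Eu_l$ for some fixed matrix with $\|E\|_F^2\le C\varepsilon_1p$. Each relation holds after at most $C\varepsilon_1p$ further linear constraints on $a$.

The first relation is
$$f^L_{ij}=[u_L].\tag{3.18}$$
Choose the signs and $(i,j,t)$ uniformly at random. Since $b$ is odd, the vector in square brackets defining $f^L_{ij}$ is $\pm v_\vartheta$, with $\vartheta$ distributed as in Step 1. Fix signs for which the sum of $\min(|\rho^*_\vartheta|^2,1)$ over $(i,j,t)$ is at most $C\varepsilon_1p$. Impose $z'\rho^*_\vartheta=0$ for those terms with $|\rho^*_\vartheta|>1$. This proves (3.18).

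The other relations come from Lemma 3.5. Let $O$ be the orthogonal matrix formed by $J_1,J_2,J_3$ and the remaining coordinate vectors. Suppose that $(\Sigma,\eta_t)\in\mathcal M_s$ for $t\le m$, and that $N=O'(\eta_1,\ldots,\eta_m)$ has norm at most two. Let $P$ have columns $b(\Sigma Oe_i)$, and let $\tilde P$ have columns $b(\Sigma\eta_t)$. By (3.1), the lemma applies to some realization of $O'A$ with $\chi\le2\varepsilon p$.

For $\Sigma=\Sigma^l_{ij}$ and $\{i,j,k\}=\{1,2,3\}$, the nonzero blocks of $P'a$ are $z_i+f^l_{ij}$, $z_j+f^l_{ji}$, and $z_k$. For $\Sigma=I$, they are $z_1,z_2,z_3$. Taking $\Sigma=I$ and $\eta_t=J_ie_t+\frac12J_je_t$ gives
$$f^0_{ij}=\tfrac12z_j+[u_0].\tag{3.19}$$

Next take $\eta_t=J_iX_le_t+J_ke_t$. This vector has at most $s$ nonzero entries and squared norm two. It produces the same drift in two markets:
$$\Sigma^{l-1}_{ij}\eta_t=\Sigma^l_{kj}\eta_t=\eta_t+\tfrac12J_jW_le_t.$$
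The lemma therefore gives two expressions for the same vector $\tilde P'a$:
$$X_l(z_i+f^{l-1}_{ij})+z_k+[u_{l-1}]=X_lz_i+z_k+f^l_{kj}+[u_l].$$
Hence
$$f^{l-1}_{ij}=X_lf^l_{kj}+[u_{l-1}]+[u_l].\tag{3.20}$$

**Step 3: counting dimensions.** Relations (3.18)–(3.20) hold simultaneously on a subspace of dimension at least $3m-CL\varepsilon_1p$. The map $a\mapsto u=(u_0,\ldots,u_L)$ is injective there.

Start from (3.18), run (3.20) downward in $l$, and finish with (3.19). Since the $X_l$ are orthogonal, this expresses every $u_l$ as $[u_0]+\cdots+[u_L]$, with an absolute constant in the bracket notation. Thus $u=Fu$ for a matrix with $\|F\|_F^2\le CL^2\varepsilon_1p$.

The fixed vectors of a matrix $F$ span at most $\|F\|_F^2$ dimensions. Therefore
$$p/2\le3m\le CL^2\varepsilon_1p,$$
and so $\varepsilon+n^{-1/4}\ge c(\log s/\log n)^2$. For large $n$, the term $n^{-1/4}$ is negligible, uniformly in $s\ge3$. ∎

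## 4. Comparison with constrained $\ell_1$-minimization.

The LPO estimator $\tilde\eta$ of [16] minimizes $|v|_1$ subject to $|\hat\Sigma_nv-\hat\beta_n|_\infty\le\lambda_n$. We set it to zero if the constraint is infeasible. Rates of the following type are known [6, 10]. We include the short proof so that the comparison uses identical classes and losses. Constants in this section may depend on $\Delta t$.

**Proposition 4.1.** *Let $p\ge n$ and $\lambda_n=C_1\sqrt{\log p/n}$, with $C_1$ a sufficiently large constant. Then*
$$\mathcal R(\tilde\eta;\mathcal M_s)\le Cs\log p/n,\qquad\mathcal R(\tilde\eta;\mathcal F_r)\le C\sqrt{r\log p/n}.$$
*The same bounds hold if the true $\beta$ replaces $\hat\beta_n$.*

*Proof.* We may assume $\log p\le n$. In both classes, $\Theta_p\le3$ and $\Sigma_{ii}\le2$. As in [16, Lemma 4.1], Bernstein's inequality shows that $\eta$ is feasible with probability $1-O(1/p)$, for either choice of drift input. On this event, $v=\tilde\eta-\eta$ satisfies $v'\hat\Sigma_nv\le2\lambda_n|v|_1$.

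By [17, Theorem 1], with probability at least $1-Ce^{-cn}$, simultaneously for all $v$,
$$\Big(\frac n{n-1}\,v'\hat\Sigma_nv\Big)^{1/2}\ge\frac14(v'\Sigma v)^{1/2}-9\Big(\frac{\max_i\Sigma_{ii}\,\log p}{n-1}\Big)^{1/2}|v|_1.$$
Hence $\ell\le C(\lambda_n|v|_1+\lambda_n^2|v|_1^2)$ outside an event of probability $O(1/n)$.

On $\mathcal F_r$, use $|v|_1\le4\sqrt r$. On $\mathcal M_s$, the inequality $|\tilde\eta|_1\le|\eta|_1$ gives $|v|_1\le2\sqrt s\,|v|\le\sqrt{8s\ell}$. If $s\lambda_n^2$ is below a small constant, this yields $\ell\le Cs\lambda_n^2$. Otherwise the claim follows from $\mathcal R\le1$. ∎

**Corollary 4.2.** *Fix $\kappa\ge2$ and $\nu\in(0,1)$. Let $p\ge4$ and $3\le s\le n$, and assume that $s\ge n^\nu$ or $p\le n/\log^2n$. In either setting, the smallest value of $\mathcal R(\hat\eta;\mathcal M_s)$ among separate schemes with singular values in $[1/\kappa,\kappa]$ is of exact order $\min(1,p/n)$.*

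*Proof.* The lower bound is Theorem 3.2. For the upper bound, we may assume $p\le n$. Let $A^{-1}$ be $\hat\Sigma_n$ with its eigenvalues clipped to $[1/2,3/2]$. Take $b=y+\frac12\mathbf 1$ or $b=\beta$, according to the setting. Weyl's inequality gives $\|A^{-1}-\Sigma\|\le2\|\hat\Sigma_n-\Sigma\|$, so
$$|Ab-\eta|\le2|b-\beta|+C\|\hat\Sigma_n-\Sigma\|.$$
We have $\mathbb E|b-\beta|^2\le p/\tau$. Also $\mathbb E\|\hat\Sigma_n-\Sigma\|^2\le Cp/n$ for $p\le n$, by [20, Theorem 4.6.1]. ∎

In the range of the corollary, no shrinkage or thresholding within this class improves the worst-case order of the clipped sample estimates. Take, for example, $s=\lceil n^{1/4}\rceil$ and $p=n^3$. The hypothesis of [16, Theorem 4.2] holds, so the LPO portfolio has the oracle property. Every scheme covered by Theorem 3.2 or Theorem 3.6 has risk bounded away from zero. In the example following Theorem 3.4, the LPO risk is $O(n^{-1/8}\sqrt{\log n})$ without knowledge of either parameter, while the bounded separate schemes fail even with $\Sigma$ known.

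## 5. Conclusion and future works.

Under the hypotheses of section 3, better estimates of the two ingredients cannot replace the direct estimation step of [16]. The obstruction lies in processing means and covariances separately, and it persists when one of them is known exactly. The bounds are worst-case statements and do not exclude good performance in markets with more structure.

Three questions remain open. We have not shown that any separate scheme attains the rate $1/\log^2n$ for fixed $s$ and $p\ge n$, and the true rate may be slower. For fixed $s$ and unknown $\beta$, our bound still needs the assumption on the singular values of $A$. Finally, our results do not cover schemes that choose a few tuning parameters from the means and covariances jointly.
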